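# ON APPROXIMATE INDEPENDENCE OF LEAST SQUARES RESIDUALS IN MODELS WITH MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

We consider a linear model with an intercept, a non-random design and $n$ i.i.d. real errors. Suppose that the errors have an exponential moment and a log-density with bounded second derivative, and that the largest leverage $h$ is at most $c(\log n)^{-3}$. Then, with probability $1-O(\sqrt h)$, all the ordered least squares residuals agree to within $2e^{-c/h}$ with a centred ordered i.i.d. sample. This sample is independent of the estimated slopes. Its distribution is explicit and in general differs from that of the errors. For balanced designs the result allows a number of parameters of order $n/\log^3 n$, and it fails when this number is proportional to $n$. Convergence in the space $D$ of the suitably centred residual empirical process follows in the same range.

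## 1. INTRODUCTION

Residuals are dependent and usually not identically distributed, yet they are routinely inspected as if they were a sample. The standard justification compares their empirical distribution function with that of the unobserved errors. For a fixed number $d$ of parameters see Koul [7], Pierce and Kopecky [12] and Loynes [9].

This comparison meets two obstacles. The first was exhibited by Lachout [8]. After the linear term is removed, the difference of the two functions is of order $n^{-3/4}$. Its limit has independent values at different points and therefore does not belong to $D$. The second obstacle is the dimension. Chen and Lockhart [3] obtain the one-sample limit when $d^3\log^2 d/n\to0$. Portnoy [13] and Mammen [10] found a bias of order $d/n$, which is no longer negligible once $d$ reaches $\sqrt n$. For normal errors, limit theorems for weakly correlated Gaussian vectors are also available, see Delattre and Roquain [4].

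We show that both obstacles disappear if the residuals are compared with a *new* sample, drawn from their average distribution. For a smooth error density with light tails, the approximation covers all $n$ order statistics jointly, with an error smaller than every power of $n$. For balanced designs it holds up to $d$ of order $n/\log^3n$. We treat least squares and real errors only, and a logarithmic gap remains between this range and the necessary condition $d=o(n)$.

Two earlier results are close in spirit. Portnoy [14] showed, for regression quantiles with fixed $d$, that a coupling can be more accurate than the linear expansion. Han and Niles-Weed [5] compared randomly permuted *independent* variables with an i.i.d. sample. Our Lemma 4 adapts their use of permanents and Gaussian moments. The new difficulty is that residuals satisfy $d$ exact linear constraints, so that their joint distribution is singular.

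The notation is as follows.

- $\mathbf 1$ is the vector of ones, $\bar x$ is the mean of the coordinates of $x$, and $x_{(1)}\le\dots\le x_{(n)}$ are its ordered coordinates.
- $\varphi_s$ is the centred normal density with variance $s$, and $\varphi=\varphi_1$.
- $\operatorname{Sym}q$ is the average of a function $q$ over all permutations of its arguments.
- $c$ and $C$ are positive constants which depend only on the error distribution and may change from line to line.

## 2. MAIN RESULTS

Let $Y=m+\varepsilon$, where $n\ge2$, $m\in\mathbb R^n$ is non-random and $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with d.f. $F$, mean zero and variance $\sigma^2$. Let $\Pi$ be the orthogonal projection onto a $d$-dimensional space containing $\mathbf 1$. The residuals are $\hat\varepsilon=(I-\Pi)Y$. Put

$$H=\Pi-n^{-1}\mathbf 1\mathbf 1^{\top},\qquad v=(I-\Pi)m,\qquad h=\max_i\max(\Pi_{ii},v_i^2).$$

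If the model is correct, then $v=0$ and $h$ is the largest leverage. We call the design balanced if $\max_i\Pi_{ii}=O(d/n)$. The estimated slopes are functions of $HY$.

It is convenient to undo the centring caused by the intercept. Define

$$r=\hat\varepsilon+\bar\varepsilon\mathbf 1=\varepsilon-H\varepsilon+v,\qquad G(t)=\frac1n\sum_{i=1}^n\mathsf P(r_i\le t).\tag{1}$$

Thus $\hat\varepsilon_i=r_i-\bar r$. We use two conditions.

**(A)** $F$ has a finite fourth moment and a positive density $f$, and $\log f$ has a bounded continuous second derivative.

**(B)** $\mathsf P\big(|\varepsilon_1|>(h\log n)^{-1/2}\big)\le n^{-4}$.

Condition (A) covers normal and logistic errors, finite normal mixtures, and Student errors with more than four degrees of freedom. Condition (B) holds if $h\le c/\log^2n$ for sub-Gaussian errors, if $h\le c/\log^3n$ under an exponential moment, and if $h\le cn^{-8/q}/\log n$ under a moment of order $q$. Since (A) gives $f(x)\ge ce^{-Cx^2}$, the two conditions imply

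$$1/n\le h\le C/\log^2n .\tag{2}$$

In particular, $e^{-c/h}$ decreases faster than every power of $n$.

**Theorem 1.** Let (A) and (B) hold. On an extension of the probability space there are i.i.d. variables $\eta_1,\dots,\eta_n$ with d.f. $G$, jointly independent of $HY$, such that

$$\mathsf P\Big(\max_i|r_{(i)}-\eta_{(i)}|>e^{-c/h}\Big)\le C\sqrt h .\tag{3}$$

Outside the event in (3), $\max_i|\hat\varepsilon_{(i)}-(\eta_{(i)}-\bar\eta)|\le2e^{-c/h}$.

The next theorem shows that the classical threshold $d\approx\sqrt n$ concerns only the choice of the common distribution.

**Theorem 2.** Theorem 1 remains true with $F$ in place of $G$ if $C(d+|v|^2)/\sqrt n$ is added to the right-hand side of (3). For a sequence of correct models satisfying (A) and (B) with the same $F$, such a coupling with samples from $F$ can have failure probability tending to zero if and only if $d=o(\sqrt n)$.

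Finally, we describe how far Theorem 1 could be improved.

**Theorem 3.** Let (A) hold, let $v=0$, and let $\eta$ be an i.i.d. sample from $G$, coupled with the observations in any way.

(i) If $\sqrt n\max_i|r_{(i)}-\eta_{(i)}|\to0$ in probability, then $d/n\to0$.

(ii) In the two-sample design with equal groups, where $h=2/n$, we have $\mathsf P(\max_i|r_{(i)}-\eta_{(i)}|\le3^{-n})\to0$.

(iii) In the same design, if $\mathsf E\varepsilon_1^3\neq0$ and $\eta$ is independent of $HY$, then $\mathsf P(\max_i|r_{(i)}-\eta_{(i)}|>n^{-2})\ge c\sqrt h$ for large $n$.

Hence neither $e^{-c/h}$ nor $C\sqrt h$ in Theorem 1 can be improved in general, apart from the constants. The three theorems are proved in Section 4.

## 3. APPLICATIONS

Assume (A) and (B), and let $\hat F_n$ be the empirical d.f. of the residuals. Condition (A) gives $\int|f''|<\infty$, so $f$ and $f'$ are bounded. Each $r_i$ is the sum of $(1-H_{ii})\varepsilon_i$ and an independent variable with second moment at most $Ch$. Therefore the density of $G$ converges uniformly to $f$ as $n\to\infty$. Also, $G$ has mean zero and $\mathsf E(r_i-\varepsilon_i)^2\le Ch$.

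**Case 1.** Let $\tilde G_n$ be the empirical d.f. of $\eta$. There is a Brownian bridge $B_n$ such that, with probability at least $1-C\sqrt h$,

$$\sup_t|\hat F_n(t-\bar\varepsilon)-\tilde G_n(t)|\le\frac1n,\qquad 
\sup_t\big|\sqrt n\,(\hat F_n(t-\bar\varepsilon)-G(t))-B_n(G(t))\big|\le\frac{C\log n}{\sqrt n}.$$

Proof. The function $\hat F_n(\cdot-\bar\varepsilon)$ is the empirical d.f. of $r$. Two of the $\eta_i$ lie within $2e^{-c/h}$ of each other with probability at most $Cn^2e^{-c/h}$. So the first bound follows from (3). By [6], the uniform empirical process can be coupled with a Brownian bridge to within $C\log n/\sqrt n$ with probability at least $1-1/n$. This gives the second bound. □

The bound $1/n$ should be compared with the order $n^{-3/4}$ found in [8] for the sample of actual errors.

**Case 2.** For any sequence of models satisfying (A) and (B) with the same $F$, the process $\sqrt n(\hat F_n-G)$ converges in $D[-\infty,\infty]$ to a centred Gaussian process with covariance

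$$F(s\wedge t)-F(s)F(t)+f(s)\,\mathsf E[\varepsilon_1;\varepsilon_1\le t]+f(t)\,\mathsf E[\varepsilon_1;\varepsilon_1\le s]+\sigma^2f(s)f(t).$$

Proof. Put $\varepsilon_i'=F^{-1}(G(\eta_i))$, and let $\mathbb U_n$ be the uniform empirical process of the $G(\eta_i)$. The quantile coupling is optimal in mean square, so $\mathsf E(\eta_i-\varepsilon_i')^2\le Ch$. Both variables are centred, and $\bar\varepsilon=\bar r$. Hence (3) gives $\sqrt n(\bar\varepsilon-\bar\varepsilon')\to0$ in probability. By Case 1, uniformly in $t$,

$$\begin{aligned}\sqrt n(\hat F_n(t)-G(t))&=\mathbb U_n(G(t+\bar\varepsilon))+\sqrt n\,(G(t+\bar\varepsilon)-G(t))+o_P(1)\\&=\mathbb U_n(F(t))+f(t)\sqrt n\,\bar\varepsilon'+o_P(1).\end{aligned}$$

Donsker's theorem and the central limit theorem complete the proof. □

**Case 3.** Let the errors be normal, $v=0$ and $s^2=n^{-1}\sum_i(\Pi_{ii}-d/n)^2$. With probability at least $1-C(\sqrt h+\sqrt n\,s^2)$, the ordered residuals lie within $2e^{-c/h}$ of a centred ordered normal sample with variance $\sigma^2(1-(d-1)/n)$.

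Proof. Here $G$ is the average of the laws $N(0,\sigma^2(1-H_{ii}))$. Expand their densities about the average variance. The linear terms cancel, so the $\chi^2$-divergence of $G$ from the stated normal law is at most $Cs^4$. The $n$-fold products are then within $C\sqrt n\,s^2$ in total variation. □

If the leverages are equal, as in balanced analysis of variance, then $s=0$ and $d$ may be of order $n/\log^2n$.

**Case 4.** Let the $m_i$ be the values of a function with Hölder exponent $\gamma\in(0,1]$ on a regular grid in $[0,1]^q$. Fit a constant on each of $d\asymp n^{q/(2\gamma+q)}$ congruent cubes. Then $\Pi_{ii}=O(d/n)$ and $v_i^2=O(d^{-2\gamma/q})$, so $h=O(n^{-2\gamma/(2\gamma+q)})$. Under (A) and an exponential moment, Theorem 1 and Cases 1 and 2 therefore apply for large $n$, for every $\gamma$ and $q$.

The independence in Theorem 1 also controls the effect of residual diagnostics on the distribution of the estimated slopes.

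**Corollary.** Let $A,B\subset\mathbb R^n$ be Borel sets, and let $A^+$ be the closed $2e^{-c/h}$-neighbourhood of $A$ in the maximum norm. Then

$$\mathsf P\big((\hat\varepsilon_{(i)})_i\in A,\ HY\in B\big)\le\mathsf P\big((\eta_{(i)}-\bar\eta)_i\in A^+\big)\,\mathsf P(HY\in B)+C\sqrt h .$$

## 4. PROOFS OF THEOREMS

We use the classical device of splitting a normal component off the error density. The observations with normal errors absorb the linear constraints. Lemma 3 shows that the other residuals are nearly i.i.d., and Lemma 5 treats the normal part conditionally on them.

Since $h\ge1/n$, we may assume that $n$ is large. By (2), powers of $n$ can be absorbed into factors $e^{-c/h}$. Multiplying the observations by a constant, we arrange that $f\ge2\alpha\varphi$ for some $\alpha\in(0,\frac12]$. We keep the original value of $h$ and put $\kappa=(h\log n)^{1/2}$. Then $\kappa\to0$, $|v_i|\le C\sqrt h$ and $\mathsf P(|\varepsilon_1|>T)\le n^{-4}$, where $T$ is a constant multiple of $1/\kappa$.

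Write $f=\alpha\varphi+(1-\alpha)f_1$, so that $f/2\le f_1\le2f$. Introduce labels $\iota_i\in\{0,1\}$ such that the pairs $(\iota_i,\varepsilon_i)$ are i.i.d. and $\mathsf P(\iota_i=1)=\alpha$. The error $\varepsilon_i$ has density $\varphi$ given $\iota_i=1$, and density $f_1$ given $\iota_i=0$. Let $S=\{i:\iota_i=1\}$ and $N=|S|$.

Write $H=XX^\top$, where $X$ has $p=d-1$ orthonormal columns and rows $x_i^\top$. Then $|x_i|^2\le h$ and $\sum x_i=0$. Put

$$b=X^\top\varepsilon,\qquad a=Xb-v,\qquad M=\sum_{i\in S}x_ix_i^\top,\qquad K=XM^{-1}X^\top,\qquad u_i=\sum_{j\in S}K_{ij}\varepsilon_j ,$$

the last two when $M$ is invertible. Thus $r=\varepsilon-a$, and $K_S=(K_{ij})_{i,j\in S}$ is an orthogonal projection of rank $p$.

Let $\mathcal F$ be generated by $S$, $b$ and $(\varepsilon_j)_{j\notin S}$. The vectors $a$, $u$ and $(r_j)_{j\notin S}$ are $\mathcal F$-measurable. If $M$ is invertible, then conditionally on $\mathcal F$

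$$(r_i)_{i\in S}\sim N(\mu,\ I-K_S),\qquad \mu_i=u_i-a_i .\tag{4}$$

If $M\succeq\alpha I/2$, then

$$\|K\|_{\rm op}\le C,\qquad |K_{il}|\le Ch,\qquad \sum_iK_{il}^2\le Ch,\qquad |K\iota|\le C|X^\top\iota| .\tag{5}$$

Suppose that one pair $(\iota_l,\varepsilon_l)$ is changed to $(\iota_l',\varepsilon_l')$, and mark the new quantities by primes. From $M'-M=(\iota_l'-\iota_l)x_lx_l^\top$ we get

$$\begin{gathered}a_i'-a_i=H_{il}(\varepsilon_l'-\varepsilon_l),\qquad K_{ii}'-K_{ii}=(\iota_l-\iota_l')K_{il}K_{il}',\\ u_i'-u_i=K_{il}\{\iota_l'(\varepsilon_l'-u_l')-\iota_l(\varepsilon_l-u_l')\}.\end{gathered}\tag{6}$$

Put $\theta_i=(a_i,u_i,K_{ii}/\sqrt h)$. Let $\mathcal E(A)\in\mathcal F$ be the event that $N\ge\alpha n/2$, $M\succeq\alpha I/2$, and $|a_i|,|u_i|\le A\kappa$ for all $i\le n$.

**Lemma 1.** For a large constant $A$, put $\mathcal E_0=\mathcal E(A)\cap\{\max|\varepsilon_i|\le T\}$ and $\mathcal E=\mathcal E(2A)$. Then

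$$\mathsf P(\mathcal E_0^c)\le2n^{-3},\qquad \mathsf E[|\theta_i|^2;\mathcal E]\le Ch,\qquad \mathsf E|X^\top\iota|^2\le nh .$$

On $\mathcal E_0$, changing any one label from 0 to 1, with the errors kept fixed, gives a configuration in $\mathcal E$.

Proof. We have $\mathsf P(N<\alpha n/2)\le e^{-cn}$. The matrix Chernoff inequality [15] gives $\mathsf P(M\not\succeq\alpha I/2)\le pe^{-\alpha/(8h)}$. Given the labels, $u_i\sim N(0,K_{ii})$.

The errors equal their truncations at $T$ with probability at least $1-n^{-3}$. For the truncated errors, $\sum_jH_{ij}\varepsilon_j$ has mean zero because $H\mathbf 1=0$. Its variance is at most $Ch$ and its terms are bounded by $hT$. Bernstein's inequality now gives the bound on $\mathsf P(\mathcal E_0^c)$.

The moment bounds follow from $\mathsf Ea_i^2\le Ch$, from (5), and from $\mathsf E|X^\top\iota|^2=\alpha(1-\alpha)p$. Finally, the change of label increases $M$ and $N$ and preserves $a$. By (6), with the two configurations interchanged, it changes $u_i$ by $K_{il}'(\varepsilon_l-u_l)=O(hT)=O(\kappa/\log n)$. □

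On $\mathcal E$ all $\theta_i$ lie in the box $\Theta=[-2A\kappa,2A\kappa]^2\times[0,2\sqrt h/\alpha]$. For a function $\Phi$ on $\Theta$ define

$$\bar\Phi=\frac{I_{\mathcal E}}N\sum_{i\in S}\Phi(\theta_i),\qquad \Phi^*=\frac{\mathsf E[N\bar\Phi]}{\mathsf E[N;\mathcal E]},$$

with $\bar\Phi=0$ outside $\mathcal E$.

**Lemma 2.** Let $\Phi$ take values in a separable Hilbert space, with continuous first and second derivatives bounded by $C$. Then $\mathsf E[\|\bar\Phi-\Phi^*\|^2;\mathcal E]\le Ch/n$.

Proof. We may assume $\Phi(0)=0$. Put $W=N\bar\Phi$, and obtain $W^{(l)}$ by replacing the $l$-th pair with an independent copy. The Efron–Stein inequality [2], applied coordinatewise, and the symmetry of the two copies give

$$\mathsf E\|W-\mathsf EW\|^2\le\sum_l\mathsf E\big[\|W^{(l)}-W\|^2;\ |\varepsilon_l|\le|\varepsilon_l'|\big].$$

The cases where either configuration is outside $\mathcal E$ contribute at most $Cn\cdot n^2\cdot n^{-3}\le Cnh$. In the remaining case

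$$W^{(l)}-W=(\iota_l'-\iota_l)\Phi(\theta_l')+\sum_i\iota_i\big(\Phi(\theta_i')-\Phi(\theta_i)\big).$$

Put $y_i=\iota_i\partial_1\Phi(\theta_i)$, $z_i=\iota_i\partial_2\Phi(\theta_i)$ and $\Lambda_l=1+|\varepsilon_l'|$. Taylor's formula, (5) and (6) give

$$\|W^{(l)}-W\|\le C\Big(|\theta_l'|+\Lambda_l\|(Hy)_l\|+\Lambda_l\|(Kz)_l\|+h\Lambda_l^2+\sqrt h\Big).$$

The variable $\Lambda_l$ is independent of the original configuration and has a finite fourth moment. Subtracting $\iota_i\partial_1\Phi(0)$ from $y_i$ and $\iota_i\partial_2\Phi(0)$ from $z_i$, we obtain

$$\sum_l\big(\|(Hy)_l\|^2+\|(Kz)_l\|^2\big)\le C\sum_i|\theta_i|^2+C|X^\top\iota|^2 .$$

Hence $\mathsf E\|W-\mathsf EW\|^2\le Cnh$ by Lemma 1. To pass to $\bar\Phi$, use $\|\mathsf EW\|\le Cn\sqrt h$, the bound $\mathsf E(N-\mathsf E[N;\mathcal E])^2\le Cn$, and $N\ge\alpha n/2$ on $\mathcal E$. □

We apply this lemma to two functions of $(a,u,w)\in\Theta$. With $k=\sqrt h\,w$ and $y=x+a$, let

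$$\Phi_0(x)=\varphi_{1-k}(y-u),\qquad \Phi_1(x)=\frac{f_1(y)}{\varphi(y)}\,\Phi_0(x)\,I[|x|\le T+1].$$

The function $\Phi_0$ satisfies the hypothesis in $L^2(e^{2x^2/3}dx)$. For $|x|\le T+1$,

$$\Phi_1(x)=\frac{f_1(y)}{\sqrt{1-k}}\exp\frac{2uy-u^2-ky^2}{2(1-k)} .$$

The exponent is bounded, since $\kappa T\le C$. By (A), $f(y)/f(x)$ lies between two positive constants, and $|f_1^{(j)}(y)|\le C(1+|y|)^jf(y)$ for $j\le2$. Thus $cf\le\Phi_1\le Cf$ on this interval, and the first and second derivatives in $(a,u,w)$ are bounded by $C(1+x^2)f(x)$. So $\Phi_1$ satisfies the hypothesis in $L^2(dx/f)$. In both cases we also have $\|\partial_3\Phi_j\|\le C\sqrt h$.

Let $\pi$ be an independent uniform permutation. Put $R_j=r_{\pi(j)}$ if $\pi(j)\notin S$, and $R_j=*$ otherwise. Each $R_j$ has the law $\zeta=\alpha\delta_*+(1-\alpha)g_1$, where $g_1$ is a probability density on $\mathbb R$.

**Lemma 3.** The law of $(b,R_1,\dots,R_n)$ is within $C\sqrt h$ of $\mathcal L(b)\otimes\zeta^{\otimes n}$ in total variation.

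Proof. Put $Z=(b,R_1,\dots,R_{n-1})$, $l=\pi(n)$ and $\vartheta=(1-\alpha)/\alpha$. Given $\varepsilon$, $\pi$ and the other labels, the odds of $\iota_l=0$ against $\iota_l=1$ are $\vartheta f_1(\varepsilon_l)/\varphi(\varepsilon_l)$. Neither $Z$ nor $r_l$ depends on $\iota_l$. Therefore, for $0\le\Psi\le1$,

$$\begin{aligned}\mathsf E[\Psi(Z,R_n);R_n\ne*]&\ge\vartheta\,\mathsf E\Big[\frac{f_1(\varepsilon_l)}{\varphi(\varepsilon_l)}\Psi(Z,r_l);\ R_n=*,\ \mathcal E,\ |r_l|\le T+1\Big]\\&=\vartheta\,\mathsf E\Big[\int\Psi(Z,x)\bar\Phi_1(x)\,dx;\ R_n=*\Big].\end{aligned}\tag{7}$$

This is a relation of Georgii–Nguyen–Zessin type, cf. [11]. The equality uses (4) and the fact that $l$ is conditionally uniform on $S$. By the last assertion of Lemma 1, the two sides of the inequality differ by at most $\mathsf P(\mathcal E_0^c)\le2n^{-3}$.

Taking $\Psi$ to depend on $x$ only gives $\|g_1-\Phi_1^*\|_1\le Cn^{-3}$. Lemma 2 and the lower bound $\Phi_1\ge cf$ on its support then yield

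$$\mathsf E\int\Big(\sqrt{\bar\Phi_1}-\sqrt{g_1}\Big)^2\le Ch/n .\tag{8}$$

Let $q$ be the density of the absolutely continuous part of the law of $(Z,R_n)$, with $*$ given unit mass. When $M$ is invertible, the map $\varepsilon\mapsto(b,(r_j)_{j\notin S})$ is onto. So the singular part comes entirely from $\mathcal E^c$. By (7),

$$q(z,x)\ge\vartheta\,q(z,*)\,\mathsf E[\bar\Phi_1(x)\mid Z=z,R_n=*],$$

and the difference has integral at most $2n^{-3}$. Convexity of the squared Hellinger distance and (8) give

$$\big\|\sqrt q-\sqrt{\alpha^{-1}q(\cdot,*)\otimes\zeta}\,\big\|_2^2\le Ch/n .\tag{9}$$

Let $E_j$ be the orthogonal projection onto the functions that are a product of $\sqrt\zeta$, in the variable $R_j$, and a function of the other variables. These projections commute. By exchangeability and (9),

$$\|\sqrt q-E_1\cdots E_n\sqrt q\|_2^2\le\sum_j\|\sqrt q-E_j\sqrt q\|_2^2\le Ch .$$

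Hence $\|q-\chi\otimes\zeta^{\otimes n}\|_1\le C\sqrt h$ for some function $\chi\ge0$ of $b$. Integrating out $R$ shows that $\chi$ is within $C\sqrt h$ of $\mathcal L(b)$. □

Now put $g_0=\Phi_0^*$. This is a mixture of normal densities with means $O(\kappa)$ and variances $1-O(h)$, so

$$ce^{-2x^2/3}\le g_0(x)\le Ce^{-2x^2/5}.\tag{10}$$

In the next two lemmas, functions may be complex and $\|w\|^2=\int|w|^2/g_0$. Let $\mathcal Z$ be a circular complex Gaussian process, linear in $w$, with $\mathsf E|\mathcal Z(w)|^2=\|w\|^2$.

**Lemma 4.** Let $\lambda_i\in\mathbb C$, $\|w_i\|<\infty$ and $\int w_i=0$. Put

$$\Gamma=\operatorname{Sym}\bigotimes_{i=1}^N(\lambda_ig_0+w_i),\qquad J=\mathsf E\prod_{i=1}^N\big|\lambda_i+\sqrt{3/N}\,\mathcal Z(w_i)\big|^2 .$$

Then $\|\Gamma\|_1^2\le J$. If all $\lambda_i=1$, then $\|\Gamma-g_0^{\otimes N}\|_1^2\le J-1$.

Proof. Expand $\Gamma$ in the functions $\Gamma_D=\operatorname{Sym}\big(\bigotimes_{i\in D}w_i\otimes g_0^{\otimes(N-|D|)}\big)$. In $L^2(1/g_0^{\otimes N})$, sets of different sizes give orthogonal functions. If $|D|=|D'|=j$, Wick's formula gives

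$$\langle\Gamma_D,\Gamma_{D'}\rangle=\frac{(N-j)!}{N!}\operatorname{per}\big(\langle w_i,w_l\rangle\big)_{i\in D,l\in D'}=\frac{(N-j)!}{N!}\,\mathsf E\prod_{i\in D}\mathcal Z(w_i)\prod_{l\in D'}\overline{\mathcal Z(w_l)} .$$

Gaussian products of different degrees are also orthogonal, and $(N-j)!/N!\le(3/N)^j$. Compare the two expansions degree by degree, and bound the $L^1$ norm by the $L^2(1/g_0^{\otimes N})$ norm. □

Fix a point of $\mathcal E$, identify $S$ with $\{1,\dots,N\}$, and put

$$\Delta^2=h+N^{-1}|\mu|^2+N^{-1}|K_S\mathbf 1|^2+N\|\bar\Phi_0-g_0\|^2 .$$

**Lemma 5.** There is $c_1>0$ such that, for $\delta=e^{-c_1/h}$, the density $q$ of $N(\mu,\,I-K_S/(1+\delta^2))$ satisfies $\|\operatorname{Sym}q-g_0^{\otimes N}\|_1\le C\Delta$.

Proof. We shall choose a small constant $\rho$, and then $c_1$. We may assume $\Delta^2\le\rho$. Note that $N\Delta^2\ge c$ and $\|\varphi-g_0\|\le C\Delta$.

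a) *A complex mixture.* Let $L_0$ be the range of $K_S$, and let $\mathrm i$ be the imaginary unit. Put

$$V_i(s)=\varphi(\cdot-\mu_i-\mathrm is)-g_0,\qquad \gamma_i(s)=e^{-s^2/2}(g_0+V_i(s)),\qquad \Gamma(t)=\operatorname{Sym}\bigotimes_i\gamma_i(t_i).$$

Then $\int V_i(s)=0$ and $\gamma_i(s)(x)=\varphi(x-\mu_i)e^{\mathrm is(x-\mu_i)}$. Comparing Fourier transforms shows that, for $t\sim N(0,K_S/(1+\delta^2))$,

$$\operatorname{Sym}q=\mathsf E\big[e^{|t|^2/2}\Gamma(t)\big]=\Big(\frac{1+\delta^2}{2\pi}\Big)^{p/2}\int_{L_0}\Gamma(t)e^{-\delta^2|t|^2/2}dt .\tag{11}$$

Here $(1+\delta^2)^{p/2}\le2$. A common shift of the $t_i$ multiplies $\Gamma(t)$ by a function of modulus one. So

$$\|\Gamma(t+s\mathbf 1)\|_1=\|\Gamma(t)\|_1\le1 .\tag{12}$$

b) *A bound for fixed $t$.* Let $\tau(s)=\max(-1,\min(s,1))$. Let $\omega(s)$ equal $e^{-s^2/2}$ for $|s|\le1$, equal $e^{-1/4}$ for $1<|s|\le3\delta^{-2}$, and vanish elsewhere. Put

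$$Q(t)=\frac1N\sum_i\tau(t_i)^2,\qquad U_i(s)=V_i(s)I[|s|\le1]+\mathrm i\tau(s)\varphi',\qquad U(t)=\sum_iU_i(t_i).$$

Suppose $Q(t)\le\rho$ and $\max|t_i|\le3\delta^{-2}$. Set $w_i=V_i(t_i)$ if $|t_i|\le1$, and $w_i=e^{-t_i^2/2}V_i(t_i)$ otherwise. Then $N^{-1}\sum\|w_i\|^2\le C(Q(t)+\Delta^2)$. With $z_i=\sqrt{3/N}\,\mathcal Z(w_i)$, the factors of $J$ in Lemma 4 are, in the two cases,

$$e^{-t_i^2}|1+z_i|^2\le\omega(t_i)^2e^{2\operatorname{Re}z_i+|z_i|^2},\qquad |e^{-t_i^2/2}+z_i|^2\le\omega(t_i)^2e^{C|z_i|^2}.$$

A nonnegative Hermitian form $\Xi$ in circular Gaussian variables satisfies $\mathsf Ee^{\Xi}\le e^{2\mathsf E\Xi}$ when $\mathsf E\Xi\le\frac12$. Apply the Cauchy–Schwarz inequality to separate the linear and quadratic terms. For small $\rho$, Lemma 4 gives

$$\|\Gamma(t)\|_1\le e^{B(t)}\prod_i\omega(t_i),\qquad B(t)=C_1\Big(\frac{\|U(t)\|^2+(\sum_i\tau(t_i))^2}{N}+Q(t)+\Delta^2\Big),\tag{13}$$

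where $C_1$ does not depend on $\rho$ or $c_1$. If moreover $\max|t_i|\le1$, the second part of Lemma 4 gives

$$\|e^{|t|^2/2}\Gamma(t)-g_0^{\otimes N}\|_1\le(e^{2B(t)}-1)^{1/2}\le\sqrt{2B(t)}\,e^{B(t)} .\tag{14}$$

c) *Integration.* Let $L$ be either $L_0$ or $L_1=L_0+\mathbb R\mathbf 1$, and let $h_i$ be the diagonal entries of the projection onto $L$. For $L_1$ they equal

$$K_{ii}+\frac{(1-(K_S\mathbf 1)_i)^2}{N-|K_S\mathbf 1|^2},$$

and $(K_S\mathbf 1)_i^2\le K_{ii}|K_S\mathbf 1|^2$. Thus in both cases $h_i\le Ch$ and $\sum|h_i-K_{ii}|\le1$.

Define a measure on $L$ by $\nu(dt)=(2\pi)^{-\dim L/2}\prod\omega(t_i)\,dt$. On the cube $[-1,1]^N$ it agrees with the standard normal law on $L$. We claim that

$$\nu\big(\max|t_i|>\tfrac14\big)\le e^{-c/h},\qquad \int\|U\|^2d\nu\le CN\Delta^2,\qquad \int_{Q\le\rho}e^{4C_1\|U\|^2/N}d\nu\le C .\tag{15}$$

Ball's form [1] of the Brascamp–Lieb inequality states that, for measurable $\psi_i\ge0$,

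$$(2\pi)^{-\dim L/2}\int_L\prod_i\psi_i(t_i)\,dt\le\prod_i\Big(\int_{\mathbb R}\psi_i(s)^{1/h_i}\frac{ds}{\sqrt{2\pi h_i}}\Big)^{h_i}.\tag{16}$$

A factor with $h_i=0$ is read as $\psi_i(0)$. Take $\psi_i=\omega$. If $c_1$ is small, the region $|s|>1$ contributes at most $e^{-c/h}$ to each integral. Hence $\nu(L)\le1+e^{-c/h}$. The normal measure of $\{\max|t_i|\le\frac14\}$ is at least $1-e^{-c/h}$, which proves the first claim.

Let $\xi$ be standard normal and put $\bar U=\sum_i\mathsf EU_i(\sqrt{h_i}\xi)$. We have $\mathsf EV_i(\sqrt{h_i}\xi)=\varphi_{1-h_i}(\cdot-\mu_i)-g_0$. The indicator in $U_i$ changes this by $O(e^{-c/h})$ in norm, and $\tau$ is odd. Consequently $\|\bar U-N(\bar\Phi_0-g_0)\|\le C$, and $\|\bar U\|^2\le CN\Delta^2$.

Fix $x$, and let $D_i(s)$ be the real or the imaginary part of $e^{2x^2/5}(U_i(s)-U_i(0))(x)$. Taylor's formula and (10) give, uniformly in $x$,

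$$D_i(s)=\beta_i\tau(s)+O(\tau(s)^2),\qquad |\beta_i|\le C|\mu_i| .$$

In particular $\bar D_i=\mathsf ED_i(\sqrt{h_i}\xi)=O(h_i)$. The variable $D_i(\sqrt{h_i}\xi)/h_i$ is the sum of a symmetric variable bounded by $C|\mu_i\xi|/\sqrt{h_i}$ and a variable bounded by $C\xi^2$. So, for $|\lambda|\le c$,

$$\mathsf E\exp\big(\lambda D_i(\sqrt{h_i}\xi)/h_i\big)\le\exp\big(\lambda\bar D_i/h_i+C\lambda^2(1+\mu_i^2/h_i)\big).$$

Apply (16) with $\psi_i=\omega e^{\lambda D_i}$, taking $\lambda$ so small that $|\lambda D_i|\le\frac18$. The region $|s|>1$ again contributes at most $e^{-c/h}$, while the right-hand side of the last display is at least $c$. For $D(t)=\sum_i(D_i(t_i)-\bar D_i)$ we obtain $\int e^{\lambda D}d\nu\le Ce^{C\lambda^2N\Delta^2}$. Hence

$$\nu(|D|>s)\le C\exp\Big(-c\min\Big\{\frac{s^2}{N\Delta^2},\,s\Big\}\Big).$$

This gives $\int D^2d\nu\le CN\Delta^2$. On $\{Q\le\rho\}$ we have $|D|\le CN\rho$, so it also gives

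$$\nu(|D|>s,\ Q\le\rho)\le Ce^{-cs^2/(N\rho)},$$

with constants independent of $\rho$. By (10), $\|U-\bar U\|^2$ is at most $C$ times the average of $|e^{2x^2/5}(U-\bar U)(x)|^2$ under the probability density proportional to $e^{-2x^2/15}$. Fubini's theorem yields the second claim in (15). Jensen's inequality yields the third when $\rho$ is small enough.

d) *The main region.* Let $\mathcal M=\{t\in L_0:\max|t_i|\le1,\ Q(t)\le\rho\}$. Under the standard normal law on $L_0$, the sum $\sum t_i$ is normal with variance $|K_S\mathbf 1|^2\le N\Delta^2$, and $\mathsf EQ\le Ch$. For small $\rho$, (15) therefore gives

$$\int_{\mathcal M}B\,d\nu\le C\Delta^2,\qquad \int_{\mathcal M}e^{2B}d\nu\le C .$$

We now fix $\rho$. The law of $t$ in (11) is at most $2\nu$ on $\mathcal M$, and it gives $\mathcal M^c$ probability at most $Ch$. By (14) and the Cauchy–Schwarz inequality, the part of (11) coming from $\mathcal M$ is within $C\Delta$ of $g_0^{\otimes N}$ in $L^1$.

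e) *The remaining region.* By (12), the set $|t|>\delta^{-2}$ contributes at most $2(\sqrt2/\delta)^pe^{-\delta^{-2}/4}$ to the $L^1$ norm of (11). This is at most $e^{-n}$, since $p\le nh$.

Let $t\in L_0\setminus\mathcal M$ with $|t|\le\delta^{-2}$. Let $s_0=s_0(t)$ be the smallest root of $\sum\tau(t_i-s)=0$, and put $t'=t-s_0\mathbf 1$. The root lies between $\min t_i$ and $\max t_i$. One of the following holds:

$$\text{(I)}\ \ Q(t')>\rho/2;\qquad\qquad\text{(II)}\ \ Q(t')\le\rho/2\ \text{ and }\ \max|t_i'|>\tfrac12 .$$

Indeed, otherwise $s_0=\bar t=\langle t,K_S\mathbf 1\rangle/N$, so that $s_0^2\le\Delta^2|t|^2/N$. Together with $|t|^2/N=s_0^2+Q(t')$, this gives $|t|^2/N\le\rho$ and $|s_0|\le\frac12$. Then $t\in\mathcal M$, a contradiction.

In case (I), the numbers $\tau(t_i')$ have mean zero and mean square above $\rho/2$. Averaging over matchings, we find disjoint pairs $\{i,j\}$ with $\sum\min((t_i-t_j)^2,1)\ge cN$. At a point $(x,y)\in[0,1]^2$, the two terms of $\operatorname{Sym}(\gamma_i(t_i)\otimes\gamma_j(t_j))$ have moduli between two positive constants. Their phases differ by $(t_i-t_j)(x-y)$. Hence

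$$\|\operatorname{Sym}(\gamma_i(t_i)\otimes\gamma_j(t_j))\|_1\le1-c\min((t_i-t_j)^2,1).$$

Symmetrization contracts $L^1$, so $\|\Gamma(t)\|_1\le e^{-cN}$. The contribution of (I) is at most $2\delta^{-p}e^{-cN}\le2e^{c_1n-cN}$. We choose $c_1$ so small that this is exponentially small in $n$.

In case (II), take any $s$ with $|s-s_0|\le1/N$. The point $t''=t-s\mathbf 1\in L_1$ satisfies

$$\Big|\sum\tau(t_i'')\Big|\le1,\qquad Q(t'')\le\rho,\qquad \tfrac14<\max|t_i''|\le3\delta^{-2}.$$

By (12), we may bound $\|\Gamma(t)\|_1$ by (13) at $t''$ and average over $s$. The linear map $(t,s)\mapsto t''$ is one-to-one, with Jacobian $|(I-K_S)\mathbf 1|\ge1$. So the contribution of (II) is at most

$$CN\int_{L_1}e^{C_1\|U\|^2/N}\,I\big[Q\le\rho,\ \max|t_i|>\tfrac14\big]\,d\nu\le e^{-c/h},$$

by (15) and the Cauchy–Schwarz inequality. All the contributions in e) are $O(\Delta)$. □

**Proof of Theorem 1.** On $\mathcal E$, add to $(r_i)_{i\in S}$ a centred normal vector with covariance $\delta^2K_S/(1+\delta^2)$, conditionally independent of everything else. Call the resulting $n$-vector $r'$, and put $r'=r$ outside $\mathcal E$. Then $\max|r_i'-r_i|\le\delta$ with probability at least $1-e^{-c/h}$.

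The vector $(r'_{\pi(j)})_{j\le n}$ is obtained from $R$ by filling the places marked $*$. On $\mathcal E$, given $\mathcal F$ and $R$, the inserted values have the density $\operatorname{Sym}q$ of Lemma 5, by (4). Lemmas 1 and 2, with (5) and (10), give $\mathsf E[\Delta^2;\mathcal E]\le Ch$. Filling these places with independent draws from $g_0$ instead therefore changes the joint law with $b$ by at most $C\sqrt h$. By Lemma 3, the law of $(b,(r'_{\pi(j)})_j)$ is within $C\sqrt h$ of

$$\mathcal L(b)\otimes\big(\alpha g_0+(1-\alpha)g_1\big)^{\otimes n}.$$

By (4) and Lemma 1, $g_0$ is within $Cn^{-3}$ of the conditional law of $r_{\pi(1)}$ given $\pi(1)\in S$. So the last factor may be replaced by $G^{\otimes n}$ at a cost of $Cn^{-2}$.

The two laws have the same first marginal. A maximal coupling, taken conditionally on $b$, gives a sample $\eta$ from $G$, independent of $b$, which equals $(r'_{\pi(j)})_j$ with probability at least $1-C\sqrt h$. Ordering the coordinates does not increase distances in the maximum norm, and $HY=Hm+Xb$. This proves (3). The last assertion follows by centring. □

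**Proof of Theorem 2.** For $j=0,1$, in the respective Hilbert space,

$$\Phi_j(\theta_i)-\Phi_j(0)=a_i\partial_1\Phi_j(0)+u_i\partial_2\Phi_j(0)+O(a_i^2+u_i^2+K_{ii}).$$

We have $\sum_{i\in S}K_{ii}=p$ and $\mathsf E|a|^2\le Cp+|v|^2$. Since $\sum v_i=0$, also $\mathsf E\sum\iota_ia_i=p\,\mathsf E\iota_1\varepsilon_1=0$. Given labels with $M\succeq\alpha I/2$, each $u_i$ is centred with variance $K_{ii}$. By the Cauchy–Schwarz inequality, restriction to $\mathcal E$ changes the expectations of the two linear sums by $O(1)$. Thus

$$\|\Phi_j^*-\Phi_j(0)\|\le C(d+|v|^2)/n .$$

Here $\Phi_0(0)=\varphi$ and $\Phi_1(0)=f_1I[|x|\le T+1]$, so the same bound holds for the Hellinger distances. The mixtures $\alpha\Phi_0^*+(1-\alpha)\Phi_1^*$ and $\alpha\Phi_0(0)+(1-\alpha)\Phi_1(0)$ are within $Cn^{-3}$ of $G$ and $F$, respectively, in total variation. By convexity, the Hellinger distance between $G$ and $F$ is at most $C(d+|v|^2)/n$. The total variation distance between their $n$-fold products is at most $\sqrt n$ times this. This proves the first assertion and the sufficiency of $d=o(\sqrt n)$.

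Conversely, suppose that a coupling with samples from $F$ succeeds. Then $n^{-1/2}\sum(r_i^2-\sigma^2)$ and $n^{-1/2}\sum(\varepsilon_i^2-\sigma^2)$ have the same normal limit. Their difference is

$$-n^{-1/2}\varepsilon^\top H\varepsilon=-\sigma^2p/\sqrt n+o_P(1),$$

because $\operatorname{var}(\varepsilon^\top H\varepsilon)\le Cp=o(n)$. Hence $p/\sqrt n\to0$. □

**Proof of Theorem 3.** Put $\Sigma=n^{-1/2}\sum r_i=n^{-1/2}\sum\varepsilon_i$ and $\Sigma'=n^{-1/2}\sum\eta_i$.

(i) The hypothesis implies that $\Sigma'$ converges in distribution to $N(0,\sigma^2)$. But $\mathsf E\Sigma'^2=\sigma^2(1-p/n)$. Fatou's lemma gives $p/n\to0$.

(ii) Here $x_i=\pm n^{-1/2}$, and a signed sum of the $r_i$ vanishes. Each of the $2^n$ signed sums of the $\eta_i$ has a density bounded by $C$. So the probability that one of them lies within $n3^{-n}$ of zero is at most $Cn(2/3)^n$.

(iii) Let $\hat f$ be the characteristic function of $F$, and let $m_3=\mathsf E\varepsilon_1^3$. Then

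$$\mathsf Ee^{\mathrm i(b+\Sigma)}=\hat f(2/\sqrt n)^{n/2}=\exp\Big(-\sigma^2-\frac{2\mathrm im_3}{3\sqrt n}+O(1/n)\Big),$$

$$\mathsf Ee^{\mathrm ib}\,\mathsf Ee^{\mathrm i\Sigma}=|\hat f(1/\sqrt n)|^n\hat f(1/\sqrt n)^n=\exp\Big(-\sigma^2-\frac{\mathrm im_3}{6\sqrt n}+O(1/n)\Big).$$

These differ by at least $c/\sqrt n$ for large $n$. With $\Sigma'$ in place of $\Sigma$ they are equal, by independence. Therefore

$$c/\sqrt n\le4\,\mathsf P\big(\max_i|r_{(i)}-\eta_{(i)}|>n^{-2}\big)+2n^{-3/2},$$

which proves (iii). □
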